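# The Effective Number of Bins of a Matrix Mechanism under Random Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which runs of DP-SGD dominate a given matrix mechanism under random allocation (balls-in-bins sampling). The privacy profile of DP-SGD can be computed by convolving independent likelihood ratios. Schuchardt and Kalinin (2026) point out that correlated noise destroys this independence, and their accountants trade tightness against runtime.

We show that independence can be restored by changing the number of bins. Every non-negative matrix mechanism, with any bandwidth and any number of epochs, is at least as private as one epoch of DP-SGD with the same sensitivity and $n^*$ bins. Here $n^*$ is the largest diagonal entry of the mechanism's Gram matrix divided by its largest row mean. The comparison holds for all $(\varepsilon,\delta)$, in both directions, with no error term. When the row means are equal, we obtain a necessary and sufficient criterion for domination. For banded Toeplitz strategies with coefficients $c$, the result replaces the bandwidth in the known reduction to DP-SGD by $\|c\|_1^2/\|c\|_2^2$, which is optimal up to boundary effects. The proof rests on a convex-order inequality for sums of correlated lognormals. The same inequality identifies the least private sampler with a given participation cap and sampling rate.

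## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [1] adds independent Gaussian noise to sums of clipped gradients. Its privacy is amplified by randomizing the batches. A practical scheme is balls-in-bins sampling, or random allocation [8, 9, 13], which places each record in one of $b$ bins and cycles through the bins during training. For DP-SGD, the resulting likelihood ratio is an average of $b$ independent lognormals. Feldman and Shenfeld [14, 15] use this to compute the whole privacy profile deterministically, in time nearly linear in the inverse accuracy and polylogarithmic in $b$.

Matrix mechanisms [10, 6] improve utility further by correlating the noise through a strategy matrix $C$. The lognormals are then correlated too, and three kinds of analysis are available.

First, Monte Carlo accountants [8, 11, 22] are nearly exact, but use on the order of $1/\delta$ samples.

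Second, Schuchardt and Kalinin [25] give two sampling-free accountants. One evaluates the Rényi divergence of order $\alpha$ in time $O(bp\alpha^{2p})$ for bandwidth $p$, and handles wider matrices by truncating their Gram matrix. The other uses conditional composition with conservative tail bounds. They explain why the accountant of [14] does not apply to correlated noise, and leave its extension as future work.

Third, Choquette-Choo et al. [6] reduce $p$-banded mechanisms to DP-SGD by revealing each record's position modulo $p$. McKenna and Ganesh [22] apply this to random allocation. In our setting, it leaves $b/p$ bins. It charges a tiny entry of $C$ as much as a large one, and gives no amplification for dense matrices.

The Gram matrices plotted in [25] concentrate near a cyclic band, even when $C$ is dense. This suggests asking how many independent bins such a matrix is worth. We answer this question.

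**Contribution**

- We reduce every non-negative matrix mechanism to DP-SGD with an explicit number of bins (Theorem 4.1). The accountants of [14, 15] then apply as black boxes, after $O(N^2)$ preprocessing for $N$ steps.
- We prove that this number is optimal for each Gram matrix with equal row means, and optimal up to a factor $N/(N-p+1)$ for each Toeplitz matrix of bandwidth $p\le b$ (Theorem 4.3, Corollary 6.1).
- We refine the reduction for correlations at several scales, where tree-structured mechanisms are the worst case (Theorem 5.1).
- For DP-SGD itself, we find the least private sampler and determine exactly when one balls-in-bins run dominates another (Corollaries 6.2 and 6.3).

## 2 Background

### 2.1 Privacy profiles and convex order

Let $P,Q$ be mutually absolutely continuous, and let $S=\frac{dP}{dQ}(y)$ with $y\sim Q$. The hockey-stick divergences of the pair are
$$H_\gamma(P\|Q)=\mathbb E(S-\gamma)_+,\qquad H_\gamma(Q\|P)=\mathbb E(1-\gamma S)_+ . \tag{1}$$
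A mechanism is $(\varepsilon,\delta)$-DP if both are at most $\delta$ at $\gamma=e^\varepsilon$, for its output distributions on all neighboring datasets. Every positive random variable $S$ with mean one is the likelihood ratio of some pair, so we identify pairs with such variables. We write $R_\alpha(S)=\frac1{\alpha-1}\log \mathbb E S^\alpha$ for the Rényi divergence of $P$ from $Q$.

We write $S\le_{\rm cx}T$ if $\mathbb E\phi(S)\le\mathbb E\phi(T)$ for all convex $\phi$. For non-negative variables with equal finite means, this is equivalent to $\mathbb E(\gamma-S)_+\le\mathbb E(\gamma-T)_+$ for all $\gamma>0$. By (1), $S\le_{\rm cx}T$ says exactly that the pair $T$ dominates the pair $S$. One such inequality therefore covers both directions, all $\varepsilon$, and all Rényi orders.

### 2.2 Subsampled matrix mechanisms

The strategy matrix $C\in\mathbb R^{N\times N}$ is lower triangular, invertible and entrywise non-negative. The mechanism clips gradients to norm one and adds $C^{-1}Z$ to the sequence of batch sums, where $Z$ has independent $\mathcal N(0,\sigma^2)$ entries. Each record independently draws a participation pattern $x_i\in\{0,1\}^N$ with probability $\pi_i>0$.

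In *balls-in-bins* sampling with $k$ epochs, $N=kb$, $\pi_i=1/b$, and $x_i$ indicates the steps $i,i+b,\dots,i+(k-1)b$.

**Lemma 2.1** ([7, Lemma 4.5]; see also [8, Lemma 3.2] and [22, Lemma 1]). *Let $m_i=Cx_i$, $P=\sum_i\pi_i\,\mathcal N(m_i,\sigma^2I)$ and $Q=\mathcal N(0,\sigma^2I)$. The mechanism is dominated by $(P,Q)$ in the "remove" direction and by $(Q,P)$ in the "add" direction.*

This pair is attained when one record has a constant unit gradient and all others have gradient zero. Following [25], let $G_{ij}=\langle m_i,m_j\rangle\ge0$ be the Gram matrix, and assume $G\ne0$. From now on, $S$ denotes the likelihood ratio of this pair:
$$S=\sum_i\pi_i\,e^{X_i-\mathbb EX_i^2/2},\qquad X\sim\mathcal N(0,G/\sigma^2). \tag{2}$$

**Lemma 2.2** (Kahane [17]). *Let $X,X'$ be centered Gaussian vectors with $\mathbb EX_iX_j\le\mathbb EX_i'X_j'$ for all $i,j$. For all $y_i\ge0$,*
$$\sum_iy_ie^{X_i-\mathbb EX_i^2/2}\le_{\rm cx}\sum_iy_ie^{X'_i-\mathbb E(X_i')^2/2}.$$

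### 2.3 Fractional sums of lognormals

Let $Y_\kappa=e^{\sqrt\kappa\,\xi-\kappa/2}$ with $\xi\sim\mathcal N(0,1)$. A random variable $W\ge0$ is a *generalized gamma convolution* (GGC) if
$$-\log\mathbb Ee^{-\lambda W}=\ell\lambda+\int_{(0,\infty)}\log(1+\lambda/x)\,\nu(dx),\qquad\lambda>0, \tag{3}$$
for some $\ell\ge0$ and some non-negative measure $\nu$. Positive constants are GGCs.

Multiplying (3) by $w>0$ defines another GGC, denoted $W^{*w}$. Its cumulants are $w$ times those of $W$. For integer $w$, it is a sum of $w$ independent copies of $W$.

**Lemma 2.3.** *(a) (Thorin [26]) Every lognormal variable is a GGC. (b) (Bondesson [4]) The product of two independent GGCs is a GGC.*

In expressions such as $Y_\kappa W$ and $\sum_iW^{*w_i}$, all factors and summands are independent.

## 3 Problem statement

For real $n,\kappa>0$, define
$$S_{n,\kappa}=\tfrac1n\,Y_\kappa^{*n}.$$
For integer $n$, this is the likelihood ratio of one epoch of DP-SGD with $n$ bins and noise multiplier $\kappa^{-1/2}$. Thorin's theorem gives meaning to a fractional number of bins. The family decreases in convex order as $n$ grows, because the time averages of an integrable Lévy process form a reverse martingale.

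Our question is: *given $G$, for which $(n,\kappa)$ does $S\le_{\rm cx}S_{n,\kappa}$ hold?*

The standard tools say little about this. If $G_{i,i+1}>0$ for all $i$, every block-diagonal entrywise majorant of $G$ has a single block, so a direct use of Lemma 2.2 gives only $n=1$. Revealing part of the participation pattern gives independent summands only if the remaining means are exactly orthogonal. We need a comparison that trades *many weak correlations for a few perfect ones*.

## 4 Effective-bins accountant

The answer depends on the squared sensitivity and the row means of $G$:
$$\Delta^2=\max_iG_{ii},\qquad r_i=\sum_j\pi_jG_{ij},\qquad r=\max_ir_i,\qquad\bar r=\sum_i\pi_ir_i .$$
With $\bar m=\sum_j\pi_jm_j$, we have $r_i=\langle m_i,\bar m\rangle$ and $\bar r=\|\bar m\|_2^2$. We call
$$n^*=\Delta^2/r\ \ge1$$
the *effective number of bins*. We call $G$ *balanced* if all $r_i$ are equal, as they are for a circulant matrix with uniform weights. The proofs for this section are in Appendix A.

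### 4.1 Reduction to independent noise

**Theorem 4.1.** *Let $v,n>0$ satisfy $v\ge\Delta^2$ and $v/n\ge r$. Then, for every $\sigma>0$,*
$$S\le_{\rm cx}S_{n,\,v/\sigma^2}. \tag{4}$$
*In particular, the mechanism is dominated in both directions by one epoch of DP-SGD with $n^*$ bins and noise multiplier $\sigma/\Delta$.*

For integer $n$, equality holds when the patterns split into $n$ classes of equal probability, with $G_{ij}=v$ within classes and $G_{ij}=0$ between them. Thus, for a given sensitivity and row mean, the worst case is to concentrate all correlation in blocks.

The theorem is the case $W=1$, $w_i=n\pi_i$, $y_i=1/n$ of the following inequality. That case uses only part (a) of Lemma 2.3.

**Lemma 4.2.** *Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has non-negative entries. Let $\kappa>0$ and $w_i>0$ satisfy*
$$\Sigma_{ii}\le\kappa\quad\text{and}\quad\sum_j\Sigma_{ij}w_j\le\kappa\qquad\text{for all }i.$$
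*Then, for every GGC $W$ with finite positive mean and all $y_i>0$,*
$$\sum_iy_i\,e^{X_i-\Sigma_{ii}/2}\,W^{*w_i}\ \le_{\rm cx}\ \sum_iy_i\,(Y_\kappa W)^{*w_i}, \tag{5}$$
*where the variables $W^{*w_i}$ are independent of each other and of $X$.*

**Relation to known inequalities.** For constant diagonal, the case $n=1$ of (4) is the classical comonotonic bound for lognormal sums [16]. For constant diagonal and general $n$, the Gaussian Brascamp–Lieb inequality, in the form of Chen, Dafnis and Paouris [5], gives (4) for the test functions $\phi(x)=e^{-\lambda x}$. That comparison does not order hockey-stick divergences.

Nor can it be upgraded by a general argument. Brascamp–Lieb applies to sums of arbitrary functions of the $X_i$, whereas the convex order can fail for such sums. For example, three standard Gaussians with pairwise correlation $1/4$ have $n^*=2$. The average of their signs has mean absolute value $\frac12+\frac1\pi\arcsin\frac14$, while the average of two independent signs has mean absolute value $\frac12$.

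**Proof idea.** We interpolate along a heat flow, as in proofs of Kahane's inequality and of Brascamp–Lieb inequalities [3]. The derivative contains squares $(a_i-a_j)^2$, where each $a_i$ is the Laplace transform of a measure. The sign of these squares compares the Laplace transforms of the two sides of (5). The new step is that, by Thorin's theorem, the underlying measures are *totally ordered*. Each square is therefore itself the Laplace transform of a non-negative measure, and the inequality survives Laplace inversion.

**Algorithm 1** (effective-bins accountant for balls-in-bins).

1. Compute the vectors $m_i$ and $\bar m$, and then $\Delta^2$, $r$ and $n^*$.
2. For $n\in\{\lfloor n^*\rfloor,\lceil n^*\rceil\}$, set $v=\max(\Delta^2,nr)$. Run a DP-SGD accountant [14, 15] for one epoch with $n$ bins and noise multiplier $\sigma/\sqrt v$.
3. Return the smaller of the two values of $\delta(\varepsilon)$.

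Both calls give valid guarantees by Theorem 4.1. Step 1 takes $O(N^2)$ operations and does not depend on $\sigma$, so it runs only once during calibration.

### 4.2 Optimality

The conditions of Theorem 4.1 are also necessary, for each balanced matrix individually.

**Theorem 4.3.** *Let $v,n>0$.*

*(a) If (4) holds for every $\sigma>0$, then $v\ge\Delta^2$ and $v/n\ge\bar r$.*

*(b) If $G$ is balanced, then for each fixed $\sigma>0$, (4) holds if and only if $v\ge\Delta^2$ and $v/n\ge r$.*

We can also bound the distance from the true privacy profile. For balls-in-bins sampling, let $b_0$ be the number of bins with $G_{ii}=\Delta^2$.

**Lemma 4.4.** *Let $\kappa=\Delta^2/\sigma^2$ and $T=S_{n^*,\kappa}$.*

*(a) The areas between the privacy profiles and that of perfect privacy satisfy*
$$1\le\frac{\int_0^\infty[\mathbb E(T-\gamma)_+-(1-\gamma)_+]\,d\gamma}{\int_0^\infty[\mathbb E(S-\gamma)_+-(1-\gamma)_+]\,d\gamma}\le\frac r{\bar r}\cdot\frac{e^\kappa-1}\kappa. \tag{6}$$

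*(b) For balls-in-bins sampling with $b_0\ge n^*$, let $d=b/n^*$. Then $\mathbb E(T-d\gamma)_+\le d\,\mathbb E(S-\gamma)_+$ for all $\gamma>0$.*

For balanced matrices, the ratio in (6) is $1+O(\Delta^2/\sigma^2)$ at high noise, uniformly in the bandwidth and the number of bins. By (b), at any noise level, a true "remove" guarantee $(\varepsilon,\delta)$ is certified as at worst $(\varepsilon+\log d,\ d\delta)$.

## 5 Multi-scale accountant

Theorem 4.1 treats groups of $d$ bins as identical. At low noise this is pessimistic, since nearby bins are then easy to tell apart. We can retain this information by splitting $G$ into scales and giving each scale its own number of bins. The proofs for this section are in Appendix B.

**Theorem 5.1.** *Suppose $G\le G^{(1)}+\dots+G^{(L)}$ entrywise, where each $G^{(l)}$ is positive semidefinite with non-negative entries. Let $v_l,n_l>0$ satisfy*
$$G^{(l)}_{ii}\le v_l,\qquad\sum_j\pi_jG^{(l)}_{ij}\le v_l/n_l\qquad\text{for all }i,l.$$
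*Define $\Theta_0=1$ and*
$$\Theta_l=\Big(Y_{v_l/\sigma^2}\;\Theta_{l-1}^{*1/n_l}\Big)^{*n_l}.$$
*Then $S\le_{\rm cx}\Theta_L$.*

Suppose the $n_l$ are integers and $n_l$ divides $n_{l-1}$. Then $\Theta_L$ is the likelihood ratio (2) for a tree: take nested partitions into $n_l$ equal classes, and let $G^{(l)}$ equal $v_l$ within classes and zero elsewhere. So the bound is attained.

In this case, $\Theta_L$ is built by alternating Gaussian composition with random allocation, and [14, 15] support both operations on general privacy loss distributions. For arbitrary real $n_l$, the moment–cumulant recursion gives $R_\alpha(\Theta_L)$ for integer $\alpha\ge2$ in $O(L\alpha^2)$ operations.

**A choice with two scales.** For balls-in-bins sampling, the $m_i$ are linearly independent, so the smallest eigenvalue $\mu$ of $G$ is positive. If $G=\mu I$, Theorem 4.1 is exact. Otherwise, take $G^{(1)}=\mu I$ and $G^{(2)}=G-\mu I$, with
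$$v_1=\mu,\qquad n_1=b,\qquad v_2=\Delta^2-\mu,\qquad n_2=\frac{\Delta^2-\mu}{r-\mu/b}.$$

**Lemma 5.2.** *With this choice, (6) holds for $T=\Theta_2$. Moreover, for every integer $\alpha\ge2$,*
$$\limsup_{\sigma\to0}\,\big[R_\alpha(\Theta_2)-R_\alpha(S)\big]\le\frac{\log(b/b_0)}{\alpha-1}.$$

For circulant $G$, we have $r=\bar r$ and $b_0=b$. The single pair $\Theta_2$ is then asymptotically exact in area as $\sigma\to\infty$ and in Rényi divergence as $\sigma\to0$.

## 6 Applications

**Toeplitz strategies.** Let $C_{st}=c_{s-t}$ with $c=(c_0,\dots,c_{N-1})$. Define
$$p_{\rm eff}=\frac{\|c\|_1^2}{\sum_{j<b}c_j^2}.$$

**Corollary 6.1.** *Under balls-in-bins sampling, $S\le_{\rm cx}S_{n,\Delta^2/\sigma^2}$ for $n=b/p_{\rm eff}$ and every $\sigma$. If $C$ is $p$-banded with $p\le b$, then $p_{\rm eff}=\|c\|_1^2/\|c\|_2^2$, and no $n>\frac N{N-p+1}\cdot\frac b{p_{\rm eff}}$ has this property.*

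The table evaluates $p_{\rm eff}$ for three common families, assuming $p\le b$ and writing $\beta_j=4^{-j}\binom{2j}j$. The last two have dense strategy matrices. Appendix C proves the corollary and derives the entries.

| Strategy | Upper bound on $p_{\rm eff}$ | $p=4$ | $p=64$ | $p\to\infty$ |
|---|---|---|---|---|
| Banded square root (BSR) [19] | $(2p\beta_p)^2\big/\sum_{j<p}\beta_j^2$ | 3.22 | 34.0 | $\sim4p/\log p$ |
| Banded inverse square root (BISR) [20] | $\beta_{p-1}^{-2}\big/\sum_{j<p}\beta_j^2$ | 6.89 | 83.3 | $\sim\pi^2p/\log p$ |
| Geometric, $c_j=\theta^j$ with $\theta<1$ [21] | $\frac{1+\theta}{(1-\theta)(1-\theta^{2b})}$ | – | – | – |

**Comparison to earlier bounds.** For banded matrices, Cauchy–Schwarz gives $p_{\rm eff}\le p$, with equality only for a constant band. Corollary 6.1 is thus never worse than the reduction to $b/p$ bins [6, 22]. For BSR, it gains a factor of order $\log p$ in the number of bins.

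The Rényi accountant of [25] is exact in the "remove" direction when run at full bandwidth. When truncated to bandwidth $p'$, it returns at least $\alpha\tau/(2\sigma^2)$, where $\tau$ is the largest entry of $G$ outside the retained band. For BSR with $p'<p\le b/2$, we have $\tau\ge\frac k4\log(p/p')$ (Appendix C). The truncated bound therefore stays bounded away from zero as $b\to\infty$. With the other parameters fixed, ours is $O(1/b)$ at every integer order.

**The least private sampler.** Dong and Özgür [12] ask which sampler is most private for DP-SGD, and answer this in the limits $\sigma\to0$ and $\sigma\to\infty$. Theorem 4.1 identifies the opposite extreme at every noise level.

**Corollary 6.2.** *Run DP-SGD with any sampler as in Section 2.2 under which a record participates at most $k$ times, and in each step with probability at most $q$. Then $S\le_{\rm cx}S_{1/q,\,k/\sigma^2}$. For $q=1/b$ and $N=kb$, balls-in-bins sampling attains equality.*

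*Proof.* We have $G_{ii}=\|x_i\|_2^2\le k$ and $r_i=\langle x_i,\bar m\rangle\le kq$, so Theorem 4.1 applies with $v=k$ and $n=1/q$. Balls-in-bins sampling has $G=kI_b$. ∎

In the language of combinatorial testing [2], this says that among all classes of $k$-sets covering $kb$ coordinates uniformly, a partition is the easiest to detect. This holds at every signal strength and every false positive rate.

**Comparing batch sizes.** Applying Theorem 4.3(b) to a multiple of the identity determines the order among DP-SGD runs.

**Corollary 6.3.** *For positive integers $n,n'$, we have $S_{n,\kappa}\le_{\rm cx}S_{n',\kappa'}$ if and only if $\kappa\le\kappa'$ and $\kappa/n\le\kappa'/n'$.*

For example, fix $N$ and run DP-SGD with $b\mid N$ bins and $\sigma=\sigma_0/b$. This keeps the ratio of noise to expected batch size constant. The likelihood ratio is $S_{b,\,Nb/\sigma_0^2}$, so larger batches are at least as private at every $\varepsilon$, for any number of steps. For one step of Poisson subsampling, the analogous monotonicity was studied by Räisä et al. [23] and Kalinin [18].

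## 7 Conclusion

A matrix mechanism under random allocation inherits the entire privacy profile of DP-SGD with $\Delta^2/r$ bins. For balanced Gram matrices, no larger number of bins is valid at the same sensitivity. Accountants for independent noise therefore apply to correlated noise, without sampling and without a bandedness assumption.

**Limitations and future work.** The optimality in Theorem 4.3 is among reductions to DP-SGD, and the bound is in general not the exact profile. When the bandwidth is small enough to run the dynamic program of [25] without truncation, one should report the better of the two guarantees. Our comparisons are analytical, and we have not run experiments. For unbalanced matrices, a factor $r/\bar r$ separates the sufficient and necessary conditions. Finally, our bounds give no credit for drawing fresh bins in each epoch, and it would be useful to have a reduction that does.

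## A Proofs for Section 4

A smooth function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^jf^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, these are exactly the finite Laplace transforms of non-negative measures on $[0,\infty)$. The class is closed under sums, products, and non-negative mixtures that are finite everywhere [24, Chapter 1].

**Lemma A.1.** *Let $T,T'\ge0$ have equal finite means. If $\lambda^{-2}\big(\mathbb Ee^{-\lambda T'}-\mathbb Ee^{-\lambda T}\big)$ is completely monotone, then $T\le_{\rm cx}T'$.*

*Proof.* For $x\ge0$, we have $\int_0^\infty e^{-\lambda\gamma}(\gamma-x)_+\,d\gamma=\lambda^{-2}e^{-\lambda x}$. The given function is therefore the Laplace transform of the bounded continuous function
$$g(\gamma)=\mathbb E(\gamma-T')_+-\mathbb E(\gamma-T)_+ .$$
It is also the Laplace transform of a non-negative measure. Uniqueness of Laplace transforms gives $g\ge0$ almost everywhere, and continuity gives $g\ge0$ everywhere. ∎

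### A.1 Proof of Lemma 4.2

Write $T$ and $T'$ for the left and right sides of (5). Both have mean $\mathbb EW\sum_iy_iw_i$. We verify the hypothesis of Lemma A.1.

**Step 1: the Laplace exponent.** For $s\ge0$, let
$$u_s(\lambda)=\mathbb Ee^{-\lambda Y_sW},\qquad\psi_s=-\log u_s .$$
Primes denote derivatives in the argument $\lambda$. The function $f(x)=u_0(e^x)$ has bounded derivatives of all orders, because $z^je^{-z}$ is bounded on $z\ge0$ for each $j$. Hence
$$u_s(e^x)=\mathbb Ef(x+\sqrt s\,\xi-s/2)$$
is $C^{1,2}$ in $(s,x)\in[0,\infty)\times\mathbb R$, and it solves the heat equation with generator $\frac12(\partial_x^2-\partial_x)$. In terms of $\lambda$, this reads $\partial_su_s=\frac12\lambda^2u_s''$. Equivalently,
$$\partial_s\psi_s(\lambda)=\tfrac12\lambda^2\big(\psi_s''(\lambda)-\psi_s'(\lambda)^2\big). \tag{7}$$
Also $0\le\psi_s'\le\mathbb EW$, since $\psi_s$ is increasing and concave with slope $\mathbb EW$ at zero.

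**Step 2: completely monotone factors.** By Lemma 2.3, $\psi_s$ has the form (3), with parameters $\ell_s$ and $\nu_s$. For $z>0$, define
$$a_{s,z}(\lambda)=z\,\psi_s'(\lambda z)=\ell_sz+\int\frac{\nu_s(dx)}{\lambda+x/z},$$
$$h_{s,z}(\lambda)=-z^2\psi_s''(\lambda z)=\int\frac{\nu_s(dx)}{(\lambda+x/z)^2}.$$
Both are completely monotone in $\lambda$. For $z\ge\tilde z>0$, so is the difference
$$a_{s,z}(\lambda)-a_{s,\tilde z}(\lambda)=\ell_s(z-\tilde z)+\int\frac{x\,(1/\tilde z-1/z)}{(\lambda+x/z)(\lambda+x/\tilde z)}\,\nu_s(dx).$$
The square of this difference is symmetric in $z$ and $\tilde z$. Therefore
$$(a_{s,z}-a_{s,\tilde z})^2\ \text{ is completely monotone for all }z,\tilde z>0. \tag{8}$$

**Step 3: interpolation.** Let $B(t)$ be a Brownian motion with covariance $t\Sigma$, and set
$$Z_i(t)=y_i\,e^{B_i(t)-t\Sigma_{ii}/2}.$$
These are positive martingales with $d\langle Z_i,Z_j\rangle=\Sigma_{ij}Z_iZ_j\,dt$. Fix $\lambda>0$. For $t\in[0,1]$ and a positive vector $z$, put $s=\kappa(1-t)$ and
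$$U(t,z)=\exp\Big(-\sum_iw_i\,\psi_s(\lambda z_i)\Big).$$
This is the Laplace transform of $\sum_iz_i(Y_sW)^{*w_i}$. In particular,
$$U(0,Z(0))=\mathbb Ee^{-\lambda T'},\qquad\mathbb E\,U(1,Z(1))=\mathbb Ee^{-\lambda T}.$$

Abbreviate $a_i=a_{s,z_i}(\lambda)$ and $h_i=h_{s,z_i}(\lambda)$. By (7) and direct differentiation,
$$\partial_tU=-\tfrac12\lambda^2\,U\,\kappa\sum_iw_i(h_i+a_i^2),$$
$$z_iz_j\,\partial_{z_i}\partial_{z_j}U=\lambda^2U\big(w_iw_ja_ia_j+\mathbf 1_{i=j}\,w_ih_i\big).$$
It follows that
$$\partial_tU+\tfrac12\sum_{i,j}\Sigma_{ij}z_iz_j\,\partial_{z_i}\partial_{z_j}U=-\tfrac12\lambda^2\,UD,$$
where
$$D=\sum_iw_i(\kappa-\Sigma_{ii})h_i+\kappa\sum_iw_ia_i^2-\sum_{i,j}\Sigma_{ij}w_iw_ja_ia_j .$$
Using the symmetry of $\Sigma$ to complete squares, we obtain
$$D=\sum_iw_i(\kappa-\Sigma_{ii})\,h_i+\sum_iw_i\Big(\kappa-\sum_j\Sigma_{ij}w_j\Big)a_i^2+\sum_{i<j}\Sigma_{ij}w_iw_j\,(a_i-a_j)^2. \tag{9}$$

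Apply Itô's formula to $U(t,Z(t))$. The stochastic integral has mean zero, because $|z_i\partial_{z_i}U|\le\lambda w_iz_i\,\mathbb EW$ and each $Z_i(t)$ is bounded in $L^2$ on $[0,1]$. Hence
$$\frac{\mathbb Ee^{-\lambda T'}-\mathbb Ee^{-\lambda T}}{\lambda^2}=\frac12\,\mathbb E\int_0^1(UD)(t,Z(t))\,dt. \tag{10}$$

**Step 4: inversion.** By hypothesis, every coefficient in (9) is non-negative. Step 2, including (8), then shows that $D$ is completely monotone in $\lambda$ for each fixed $(t,z)$. So is $U$, being a Laplace transform, and hence so is $UD$.

The law of $Z(t)$ does not depend on $\lambda$. The right side of (10) is thus a mixture of completely monotone functions, and it is finite because the left side is. Lemma A.1 gives $T\le_{\rm cx}T'$. ∎

### A.2 Proof of Theorem 4.1

Apply Lemma 4.2 with $\Sigma=G/\sigma^2$, $\kappa=v/\sigma^2$, $w_i=n\pi_i$, $y_i=1/n$ and $W=1$. Its hypotheses hold because
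$$\Sigma_{ii}\le\Delta^2/\sigma^2\le\kappa,\qquad\sum_j\Sigma_{ij}w_j=nr_i/\sigma^2\le\kappa .$$
Since $1^{*w_i}=w_i$, the left side of (5) is $S$. Since $\sum_iw_i=n$, the right side is $\frac1nY_\kappa^{*n}=S_{n,\kappa}$. The privacy statement follows from Lemma 2.1 and (1). ∎

### A.3 Proof of Theorem 4.3

Write $\kappa=v/\sigma^2$.

**Sensitivity.** Suppose (4) holds for one $\sigma$. The variable $Y_\kappa^{*n}$ is stochastically dominated by $Y_\kappa^{*\lceil n\rceil}$. For each $i$ and each integer $\alpha\ge2$, Minkowski's inequality therefore gives
$$\pi_i^\alpha\,e^{\binom\alpha2G_{ii}/\sigma^2}\le\mathbb ES^\alpha\le\mathbb ES_{n,\kappa}^\alpha\le(\lceil n\rceil/n)^\alpha\,e^{\binom\alpha2\kappa}.$$
Letting $\alpha\to\infty$ yields $G_{ii}\le v$.

**Part (a).** We have
$$\operatorname{Var}S=\sum_{i,j}\pi_i\pi_j\big(e^{G_{ij}/\sigma^2}-1\big)\ge\frac{\bar r}{\sigma^2},\qquad\operatorname{Var}S_{n,\kappa}=\frac{e^\kappa-1}n. \tag{11}$$
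So (4) implies $\bar r\le\sigma^2(e^{v/\sigma^2}-1)/n$. Letting $\sigma\to\infty$ gives $\bar r\le v/n$.

**Part (b).** Sufficiency is Theorem 4.1, and we have shown that $v\ge\Delta^2$ is necessary. To obtain $v/n\ge r$, we compare lower tails.

Let $\bar X=\sum_i\pi_iX_i$. Since $G$ is balanced,
$$\operatorname{Cov}(X_i,\bar X)=r/\sigma^2=\operatorname{Var}\bar X\qquad\text{for all }i.$$
Hence $(X_i-\bar X)_i$ is independent of $\bar X$, and $S=e^{\bar X}S'$ with $S'$ independent of $\bar X$. It follows that
$$\mathbb Ee^{-\lambda S}\ge\Pr[\bar X\le-\log\lambda]\;\mathbb Ee^{-S'},$$
and therefore
$$\liminf_{\lambda\to\infty}\frac{\log\mathbb Ee^{-\lambda S}}{\log^2\lambda}\ge-\frac{\sigma^2}{2r}.$$

On the other hand, for any $\eta\in(0,1)$,
$$\mathbb Ee^{-\lambda S_{n,\kappa}}=\big(\mathbb Ee^{-\lambda Y_\kappa/n}\big)^n\le\Big(\Pr[Y_\kappa\le\lambda^{\eta-1}]+e^{-\lambda^\eta/n}\Big)^n,$$
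and therefore
$$\limsup_{\lambda\to\infty}\frac{\log\mathbb Ee^{-\lambda S_{n,\kappa}}}{\log^2\lambda}\le-\frac{n(1-\eta)^2}{2\kappa}.$$

Since $x\mapsto e^{-\lambda x}$ is convex, (4) forces $\sigma^2/r\ge n(1-\eta)^2/\kappa$. Letting $\eta\to0$ gives $v/n\ge r$. ∎

### A.4 Proof of Lemma 4.4

(a) Any $V\ge0$ with mean one satisfies
$$\int_0^\infty[\mathbb E(V-\gamma)_+-(1-\gamma)_+]\,d\gamma=\tfrac12\operatorname{Var}V.$$
The ratio in (6) thus equals $\operatorname{Var}T/\operatorname{Var}S$. It is at least one by Theorem 4.1. The upper bound follows from (11) and $1/n^*=r/(\kappa\sigma^2)$.

(b) Keep only the $b_0$ terms of (2) with $G_{ii}=\Delta^2$, which decreases $S$. Then set their mutual covariances to zero using Lemma 2.2. This gives
$$\mathbb E(S-\gamma)_+\ge\mathbb E\big(\tfrac1bY_\kappa^{*b_0}-\gamma\big)_+\ge\mathbb E\big(\tfrac1bY_\kappa^{*n^*}-\gamma\big)_+=\tfrac1d\,\mathbb E(T-d\gamma)_+ . \qquad∎$$

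## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

By Lemma 2.2, we may assume $G=\sum_lG^{(l)}$. By Lemma 2.3 and induction, each $\Theta_l$ is a GGC with mean one and finite moments of all orders.

Let $X^{(l)}\sim\mathcal N(0,G^{(l)}/\sigma^2)$ be independent, and define
$$y_i^{(l)}=\prod_{j>l}\exp\Big(X_i^{(j)}-\frac{G^{(j)}_{ii}}{2\sigma^2}\Big),\qquad T_l=\sum_iy_i^{(l)}\,\Theta_l^{*\pi_i},$$
with the convolution powers independent of the Gaussians. In distribution, $T_0=S$ and $T_L=\Theta_L$.

Fix $l\ge1$ and condition on $(X^{(j)})_{j>l}$. Apply Lemma 4.2 with
$$\Sigma=G^{(l)}/\sigma^2,\qquad\kappa=v_l/\sigma^2,\qquad w_i=n_l\pi_i,\qquad y_i=y_i^{(l)},\qquad W=\Theta_{l-1}^{*1/n_l}.$$
Then $W^{*w_i}=\Theta_{l-1}^{*\pi_i}$ and $(Y_\kappa W)^{*w_i}=\Theta_l^{*\pi_i}$. Averaging (5) over the conditioning gives $T_{l-1}\le_{\rm cx}T_l$. Chaining these inequalities proves the theorem. ∎

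### B.2 Proof of Lemma 5.2

The matrix $G-\mu I$ is non-zero, positive semidefinite and entrywise non-negative. Its largest diagonal entry is $v_2>0$, and its largest row mean is $r-\mu/b\ge v_2/b$. So Theorem 5.1 applies, and $n_2\le b$. Write $\kappa_l=v_l/\sigma^2$ and $\kappa=\kappa_1+\kappa_2=\Delta^2/\sigma^2$.

**Area bound.** We have $\Theta_1=S_{b,\kappa_1}$, and
$$\operatorname{Var}\Theta_2=e^{\kappa_2}\operatorname{Var}\Theta_1+\frac{e^{\kappa_2}-1}{n_2}=\int_0^\kappa e^t\rho(t)\,dt,$$
where $\rho=1/n_2$ on $[0,\kappa_2]$ and $\rho=1/b$ on $(\kappa_2,\kappa]$. The function $\rho$ is non-increasing, and its integral is $r/\sigma^2=\kappa/n^*$. Chebyshev's integral inequality gives $\operatorname{Var}\Theta_2\le(e^\kappa-1)/n^*$. Now (6) follows as in Section A.4.

**Low noise.** Let $K_j$ denote the $j$-th cumulant. By (3), a GGC $V$ with finite moments has non-negative cumulants. Moreover,
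$$\mathbb EV^j=\sum_{\mathcal P}\prod_{A\in\mathcal P}K_{|A|}(V),$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,j\}$. In particular, $K_j(V)\le\mathbb EV^j$.

For constants $\omega,u>0$, say that a family of GGCs $V$, indexed by $\sigma$, has *type* $(\omega,u)$ if, for every $j\ge1$,
$$K_j(V)\le(\omega+o(1))\,b^{1-j}\,e^{\binom j2u/\sigma^2}\qquad\text{as }\sigma\to0.$$
The same bound then holds for $\mathbb EV^j$, because every partition with at least two blocks has $\sum_A\binom{|A|}2<\binom j2$.

Since $K_j(\Theta_1)=b^{1-j}K_j(Y_{\kappa_1})$, the variable $\Theta_1$ has type $(1,\mu)$. Thus $\Theta_1^{*1/n_2}$ has type $(1/n_2,\mu)$. Next,
$$K_j(\Theta_2)\le n_2\;\mathbb EY_{\kappa_2}^j\;\mathbb E\big(\Theta_1^{*1/n_2}\big)^j,$$
so $\Theta_2$ has type $(1,\Delta^2)$. Consequently,
$$\mathbb E\Theta_2^\alpha\le(1+o(1))\,b^{1-\alpha}e^{\binom\alpha2\kappa}.$$
Keeping only the pure powers in the expansion of $S^\alpha$ gives $\mathbb ES^\alpha\ge b_0\,b^{-\alpha}e^{\binom\alpha2\kappa}$. Taking the logarithm of the ratio and dividing by $\alpha-1$ proves the claim. ∎

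## C Proofs for Section 6

**Proof of Corollary 6.1.** Every entry of $\bar m=C\mathbf 1/b$ is at most $\|c\|_1/b$, and $\|m_i\|_1\le k\|c\|_1$. Hence $r\le k\|c\|_1^2/b$.

For $0\le e<k$ and $0\le j<b$, entry $1+eb+j$ of $m_1$ is at least $c_j$. Hence $\Delta^2\ge k\sum_{j<b}c_j^2$. Together these give $n^*\ge b/p_{\rm eff}$, and Theorem 4.1 applies with $v=\Delta^2$.

Now let $C$ be $p$-banded with $p\le b$. The columns summed in each $m_i$ have disjoint supports, so $\Delta^2=k\|c\|_2^2$. The last $N-p+1$ entries of $\bar m$ equal $\|c\|_1/b$, so $\bar r\ge(N-p+1)\|c\|_1^2/b^2$. By Theorem 4.3(a), any $n$ that is valid for all $\sigma$ satisfies
$$n\le\frac{\Delta^2}{\bar r}\le\frac N{N-p+1}\cdot\frac b{p_{\rm eff}}. \qquad∎$$

**Entries of the table.** The $\beta_j$ are the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy $\sum_{j<p}\beta_j=2p\beta_p$ and $\beta_j^2\sim1/(\pi j)$.

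BSR has $c_j=\beta_j$ for $j<p$ and $c_j=0$ otherwise, which gives the first row.

For BISR, the $c_j$ are the Taylor coefficients of $1/F(z)$, where $F$ consists of the first $p$ terms of the series of $(1-z)^{1/2}$. All non-constant coefficients of $F$ are negative, and $F(1)=\beta_{p-1}>0$. Hence $c\ge0$ and $\|c\|_1\le1/\beta_{p-1}$. Also $c_j=\beta_j$ for $j<p$, which gives the second row.

The third row follows by summing geometric series.

**The truncation term for BSR.** Let $p'<p\le b/2$. The entry $G_{1,1+p'}$ lies outside the retained cyclic band. The $\beta_j$ decrease, and $\beta_j^2\ge1/(4j)$ for $j\ge1$. Therefore
$$\tau\ge G_{1,1+p'}\ge k\sum_{j=p'}^{p-1}\beta_j\beta_{j-p'}\ge k\sum_{j=p'}^{p-1}\frac1{4j}\ge\frac k4\log\frac p{p'}.$$
In contrast, $K_j(S_{n,\kappa})=n^{1-j}K_j(Y_\kappa)$, so $\mathbb ES_{n,\kappa}^\alpha=1+O(1/n)$ for fixed $\kappa$ and integer $\alpha\ge2$. Since $\kappa=k\|c\|_2^2/\sigma^2$ does not depend on $b$, taking $n=b/p_{\rm eff}$ gives $R_\alpha(S_{n,\kappa})=O(1/b)$.
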